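\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\begin{center}
{\Large \bf Ideal Secret Sharing Is Undecidable for\\[3pt] Intersections of Two Weighted Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\begin{minipage}{12.5cm}
{\bf Abstract.} Beimel, Tassa and Weinreb (2008), Farr\`as and Padr\'o (2012), and Hameed and Slinko (2015) classified the ideal access structures given by one weighted threshold rule. We show that no effective classification is possible for two rules: it is undecidable whether the intersection of two weighted threshold access structures carries an ideal secret sharing scheme. Moreover, for the ideal ones among these structures, the least number of secrets of an ideal scheme is not bounded by any computable function of the number of players. Both results hold for arbitrary schemes and for linear schemes with vector secrets. They also hold for unions in place of intersections.
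\end{minipage}
\end{center}
\bigskip

\section{Introduction}

In a secret sharing scheme a dealer hands out shares of a secret so that the authorised coalitions can reconstruct it and the others learn nothing about it. The scheme is ideal if no share is larger than the secret. The authorised coalitions form a simple game, and this game is called ideal if it has an ideal scheme.

Ideal games are well understood when authorisation is decided by a weighted vote. Beimel, Tassa and Weinreb (2008) and Farr\`as and Padr\'o (2012) showed that the ideal weighted games are compositions of games from a few explicit families. Hameed and Slinko (2015) refined these families and studied which of the compositions are weighted. In particular, an algorithm can tell whether a weighted game is ideal. If a weighted game on $n$ players is ideal, then it has an ideal scheme with secrets of $O(n^3)$ bits (see Mo, 2023; Padr\'o, 2024).

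The theory of simple games suggests how one might extend this classification. Every game is an intersection of weighted games, and the least number of them needed is its dimension (Taylor \& Zwicker, 1999). The results above concern dimension one. In dimension two a coalition must pass two weighted votes, say one by capital and one by population. If both systems of weights order the players in the same way, then the game is complete, and the work of Farr\`as and Padr\'o (2012) still applies. We prove that without this proviso there is no characterisation whose conditions can be checked by an algorithm.

Our examples have a very simple form. Give the players distinct positive integer weights, and consider the rule
\begin{quote}
{\em a coalition wins if it has more than $k$ players, or if it has exactly $k$ players and their total weight is $\tau$ or $\tau+1$.}
\end{quote}
This is an intersection of two weighted games. If only the total weight $\tau$ is accepted, the game is always ideal. With the two values $\tau$ and $\tau+1$, and with $k$, $\tau$ and the weights as input, ideality turns out to be undecidable.

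The closest earlier work is that of K\"uhne and Yashfe (2019, 2022). They proved that multilinear and entropic representability of matroids are undecidable, and hence that ideality is undecidable for unrestricted access structures. Yashfe (2025) treated almost entropic matroids. These papers encode groups in generalised Dowling geometries and do not address the dimension of the resulting games. From K\"uhne and Yashfe we take the strategy of reducing from the word problem for finite groups (Slobodskoi, 1981), and of first enlarging the group so that its representations can be put in general position. Our encoding of relations by quadruples of players is a noncommutative version of the coherent tiles of Fomin and Pylyavskyy (2023). The new difficulty is that two linear inequalities do not let us choose the dependencies freely. Weights that select the tiles we want also select many others. We show that the unwanted tiles impose no condition on the group and force no further dependencies.

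Section~2 recalls what we need about games, schemes and matroids. Section~3 introduces the games described above, which we call window games, and deals with windows consisting of one value.

In Section~4 we attach a window game to every two-dimensional simplicial complex with a marked triangle. In Section~5 we show that any ideal scheme for this game, linear or not, yields a permutation representation of the fundamental group of the complex with the marked triangle removed. In Section~6 we go in the opposite direction and construct an ideal linear scheme from a suitable matrix representation.

Section~7 contains the main theorem, and derives from it the undecidability and the lower bound on the number of secrets. Unions of two weighted games are treated in the Appendix.

\section{Preliminaries}

\subsection{Simple Games}

A {\em simple game}, or just a game, is a pair $G=(P,W)$, where $P$ is a finite set of players and $W\subseteq 2^P$ is nonempty and closed under taking supersets. Coalitions in $W$ are {\em winning} and the others are {\em losing}. A {\em dummy} is a player who belongs to no minimal winning coalition. For a function $w$ on $P$ and $X\subseteq P$ we write $w(X)=\sum_{x\in X}w(x)$.

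\begin{definition}
A game is {\em weighted} if there are nonnegative weights $w(x)$ and a quota $Q$ such that $X$ wins exactly when $w(X)\ge Q$. We denote it $[Q;w]$. The {\em intersection} (respectively, {\em union}) of games on $P$ is obtained by taking the intersection (union) of their sets of winning coalitions. The {\em dimension} of a game is the least number of weighted games whose intersection it is.
\end{definition}

In a weighted game two winning coalitions cannot both become losing by swapping a pair of players, since the swap preserves the sum of their weights.

\subsection{Ideal Schemes and Matroids}

We denote the dealer by $0\notin P$ and put $X^0=X\cup\{0\}$.

\begin{definition}
A {\em secret sharing scheme} for $G$ with $q\ge 2$ secrets is a family $(\xi_x)_{x\in P^0}$ of jointly distributed random variables with finite supports, in which $\xi_0$ takes $q$ values. We require that $(\xi_x)_{x\in X}$ determines $\xi_0$ when $X$ is winning and is independent of $\xi_0$ when $X$ is losing. The scheme is {\em ideal} if every $\xi_x$ takes at most $q$ values. An ideal scheme is {\em linear} over a finite field $\F$ if all the $\xi_x$ are linear images of one uniformly distributed vector over $\F$.
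\end{definition}

Thus the secret of a linear scheme may be a vector. Such schemes are also called multilinear.

The support $C$ of the joint distribution is the {\em code} of the scheme. We regard its words $c$ as functions on $P^0$. We write $\Sigma_x$ for the support of $\xi_x$ and $C|_X$ for the set of restrictions of words to $X$.

The {\em port} of a matroid on $P^0$ with rank function $r$ is the game in which $X\subseteq P$ wins exactly when $r(X^0)=r(X)$. We will use two classical results. For the first see also Simonis and Ashikhmin (1998), and for the second see Oxley (2011, Theorem~4.3.3).

\begin{theorem}[Brickell \& Davenport, 1991]
\label{BD}
Let $C$ be the code of an ideal scheme with $q$ secrets for a game $G$ without dummies. Then $X\mapsto\log_q \bigl|C|_X\bigr|$ is the rank function of a connected matroid on $P^0$ whose port is $G$.
\end{theorem}

\begin{theorem}[Lehman, 1964]
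\label{Lehman}
Two connected matroids on $P^0$ with the same port are equal.
\end{theorem}

Call a family of $r$-element sets {\em sparse} if no two of its members have exactly $r-1$ elements in common. It is well known that, on a ground set with more than $r$ elements, the $r$-element sets outside a sparse family are the bases of a matroid, called a {\em sparse paving} matroid. In it all sets of fewer than $r$ elements are independent, all sets of more than $r$ elements are spanning, and the members of the family are circuits.

\section{Sparse Games and Window Games}

In this section $1\le k\le |P|-2$. A coalition of $k$ players will be called a $k$-coalition.

\begin{definition}
For a family $\cF$ of $k$-coalitions, let $G(\cF)$ be the game in which $X$ wins if and only if $|X|>k$ or $X\in\cF$. It is a {\em sparse game} if $\cF$ is sparse. It is a {\em window game}, with window $[a,b]$, if
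\[
\cF=\{X\subseteq P\mid |X|=k \text{ and } a\le w(X)\le b\}
\]
for some positive integer weights $w(x)$ and integers $0\le a\le b$.
\end{definition}

\begin{proposition}
\label{dimtwo}
A window game is the intersection of the weighted games
\[
[kM+a;\,M+w]\qquad\text{and}\qquad [kM-b;\,M-w]
\]
for any integer $M>\max(w(P),b)$.
\end{proposition}

\begin{proof}
A coalition of more than $k$ players has weight at least $(k+1)M$ in the first game and at least $(k+1)M-w(P)>kM$ in the second, so it wins in both. A coalition of fewer than $k$ players has weight at most $(k-1)M+w(P)<kM$ in the first game, so it loses there. For a $k$-coalition the two conditions are $w(X)\ge a$ and $w(X)\le b$.
\end{proof}

Windows consisting of one value are handled by a familiar variant of the scheme of Shamir (1979). The same device occurs in the codes of Roth and Lempel (1989).

\begin{proposition}
\label{onevalue}
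A window game with distinct weights and window $[a,a]$ is ideal.
\end{proposition}

\begin{proof}
Take a prime $p>\max(w(P),a)$ and a uniformly random polynomial $f(z)=f_0+\dots+f_kz^k$ over $\F_p$. Player $x$ receives $f(w(x))$, and the secret is $f_{k-1}+af_k$. A coalition $X$ determines the secret if every $f$ vanishing at the weights of its members has secret zero. Otherwise its shares are independent of the secret.

If $|X|>k$, only $f=0$ vanishes at these weights. If $|X|<k$, some monic polynomial of degree $k-1$ does, and its secret is $1$. If $|X|=k$, the polynomials in question are the scalar multiples of $\prod_{x\in X}(z-w(x))$. The secret of this product is $a-w(X)$, which is zero in $\F_p$ exactly when $w(X)=a$.
\end{proof}

In a sparse game, at most one of the $k$-coalitions containing a given $(k-1)$-coalition wins. The same is true of the $k$-coalitions contained in a given $(k+1)$-coalition. Hence every coalition of fewer than $k$ players lies in a losing $k$-coalition, and every coalition of more than $k$ players contains one.

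\begin{proposition}
\label{code}
A sparse game $G(\cF)$ has no dummies and is the port of a sparse paving matroid. If $C$ is the code of an ideal scheme for it with $q$ secrets, then $|\Sigma_x|=q$ for all $x\in P^0$, and:
\begin{itemize}
\item[(i)] if $X\notin\cF$ is a $k$-coalition, then restriction is a bijection from $C$ onto $\prod_{x\in X^0}\Sigma_x$;
\item[(ii)] if $X\in\cF$ and $x\in X$, then two words of $C$ that agree on $X^0\setminus\{x\}$ also agree at $x$.
\end{itemize}
\end{proposition}

\begin{proof}
For each player $x$ the set $P\setminus\{x\}$ contains a losing $k$-coalition, which becomes winning when $x$ joins it. So there are no dummies.

Let $N$ be the sparse paving matroid of rank $k+1$ on $P^0$ defined by the sparse family $\{X^0\mid X\in\cF\}$. A coalition of more than $k$ players spans $N$. A coalition $X$ of at most $k$ players is independent, and $X^0$ is dependent exactly when $X\in\cF$. Thus the port of $N$ is $G(\cF)$. As there are no dummies, every player lies in a circuit with $0$, so $N$ is connected.

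By Theorems~\ref{BD} and~\ref{Lehman} we have $\bigl|C|_Y\bigr|=q^{r(Y)}$ for all $Y\subseteq P^0$, where $r$ is the rank function of $N$. It remains to note that singletons have rank one, that $X^0$ is a basis in (i), and that $X^0$ is a circuit in (ii).
\end{proof}

\section{The Game of a Marked Complex}

\begin{definition}
A {\em marked complex} $K$ consists of a set of vertices $V=\{1,\dots,d\}$, a set $E$ of two-element subsets of $V$ (edges), and a set $T$ of three-element subsets of $V$ (triangles). Every side of a triangle must be an edge, and $T$ must contain the {\em marked triangle} $t_0=\{1,2,3\}$.
\end{definition}

We identify a vertex with the corresponding singleton and write $xy$ for the edge $\{x,y\}$. The players of our game will be all the vertices, edges and triangles. Put
\[
R=V\cup T,\qquad P=R\cup E,\qquad k=|R|.
\]
Then $4\le k\le |P|-3$. Every coalition can be written uniquely as
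\[
X(I,J)=(R\setminus I)\cup J,\qquad I\subseteq R,\quad J\subseteq E,
\]
and it has $k+|J|-|I|$ players. For a player $\sigma\in P$ let
\[
\omega(\sigma)=\sum_{x\in\sigma}3^x .
\]
These numbers are distinct positive multiples of $3$. For a coalition $X$ we write, as before, $\omega(X)=\sum_{\sigma\in X}\omega(\sigma)$.

\begin{definition}
A {\em tile} is a pair $(I,J)$ with $I\subseteq R$, $J\subseteq E$, $|I|=|J|=2$ and $\omega(I)=\omega(J)$.
\end{definition}

Since $\omega$ is injective on $P$, any three players of a tile determine the fourth.

\begin{lemma}
\label{tiles}
The tiles are exactly the pairs $(\{v,t\},\{e,e'\})$, with $v\in V$, $t\in T$ and $e,e'\in E$, of the following two types:
\begin{description}
\item[Corner tiles:] $v\in t$, and $e,e'$ are the two sides of $t$ containing $v$.
\item[Outer tiles:] $v\notin t$, and $e=vx$, $e'=t\setminus\{x\}$ for some $x\in t$.
\end{description}
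\end{lemma}

\begin{proof}
No carries occur when two values of $\omega$ are added in base $3$. So $\omega(I)=\omega(J)$ means that each vertex lies in as many members of $I$ as of $J$. The sizes of the two edges add up to four, hence $I$ consists of a vertex $v$ and a triangle $t$. If $v\in t$, the condition says that both edges contain $v$ and that their other ends are the other two vertices of $t$. If $v\notin t$, it says that the two edges partition $t\cup\{v\}$.
\end{proof}

The corner tile of $t_0$ at the vertex $3$ will be called the {\em marked tile}. It is the only tile with $I=\{3,t_0\}$. All other tiles, including the other two corner tiles of $t_0$, are {\em unmarked}.

\begin{definition}
The {\em game of the marked complex} $K$ is $G_K=G(\cF_K)$, where
\[
\cF_K=\{X(I,J)\mid (I,J)\text{ is an unmarked tile}\}.
\]
\end{definition}

\begin{proposition}
\label{window}
The game $G_K$ is sparse and has dimension two. It is a window game with distinct weights and window $[\tau,\tau+1]$, where $\tau$ and the weights can be computed from $K$.
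\end{proposition}

\begin{proof}
If two members of $\cF_K$ had exactly $k-1$ players in common, their tiles would have exactly three players in common, which is impossible. So $G_K$ is sparse.

Let $L=\omega(P)+4$ and define
\[
w(\sigma)=
\begin{cases}
\omega(\sigma)+L & \text{if $\sigma\in E$},\\
\omega(\sigma)-1 & \text{if $\sigma$ is the vertex $3$ or the triangle $t_0$},\\
\omega(\sigma) & \text{otherwise}.
\end{cases}
\]
These weights are positive and distinct. Put $\tau=w(R)+2L$. For a $k$-coalition $X=X(I,J)$ we have
\begin{equation}
\label{excess}
w(X)-\tau=(|J|-2)L+\omega(J)-\omega(I)+\delta,
\end{equation}
where $\delta=|I\cap\{3,t_0\}|\in\{0,1,2\}$. If $|J|\ne2$, the absolute value of \eqref{excess} is at least $L-\omega(P)-2=2$. Let $|J|=2$. Since $\omega(J)-\omega(I)$ is divisible by $3$, the number \eqref{excess} is $0$ or $1$ exactly when $\omega(I)=\omega(J)$ and $\delta\le1$. This says that $(I,J)$ is an unmarked tile. So $G_K$ is a window game, and its dimension is at most two by Proposition~\ref{dimtwo}.

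Finally, take the winning coalitions given by the corner tiles of $t_0$ at the vertices $1$ and $2$, and let them swap the edges $\{1,3\}$ and $\{2,3\}$. By sparseness both become losing. Hence $G_K$ is not weighted.
\end{proof}

\begin{example}
Let $K$ be a single triangle. Then there are seven players, $k=4$ and $\tau=396$. The vertices have weights $3,9,26$, the triangle has weight $38$, and the edges have weights $172,190,196$. The two winning $4$-coalitions have weights
\[
9+26+172+190=3+26+172+196=397.
\]
The coalition of the marked tile has weight $3+9+190+196=398$ and loses.
\end{example}

We will relate the ideality of $G_K$ to the following notion.

\begin{definition}
A {\em labelling} of $K$ in a group $H$ assigns an element $g(x,y)\in H$ to every ordered pair with $xy\in E$, so that $g(y,x)=g(x,y)^{-1}$ and
\[
g(x,y)\,g(y,z)\,g(z,x)=1\qquad\text{whenever $\{x,y,z\}\in T\setminus\{t_0\}$}.
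\]
Its {\em defect} is $D=g(1,2)\,g(2,3)\,g(3,1)$.
\end{definition}

\section{A Necessary Condition for Ideality}

In this section the scheme is not assumed to be linear.

\begin{theorem}
\label{necessary}
If $G_K$ has an ideal scheme with $q$ secrets, then $K$ has a labelling in the symmetric group $S_q$ whose defect is not the identity.
\end{theorem}

\begin{proof}
Let $C$ be the code of the scheme and fix a word $c^*\in C$. For $i\in R$ let $C_i$ be the set of words that agree with $c^*$ on $R^0\setminus\{i\}$. We have $R\notin\cF_K$, so Proposition~\ref{code}(i) gives
\begin{equation}
\label{meet}
|C_i|=q,\qquad C_i\cap C_j=\{c^*\}\quad\text{for $i\ne j$}.
\end{equation}
For any edge $e$ we also have $X(\{i\},\{e\})\notin\cF_K$. Hence $c\mapsto c(e)$ is a bijection from $C_i$ onto $\Sigma_e$. For $i,j\in R$ we may therefore define a bijection
\[
\varphi_e(j,i)\colon C_i\to C_j
\]
which sends a word to the unique word of $C_j$ with the same value at $e$. Clearly $\varphi_e(l,j)\varphi_e(j,i)=\varphi_e(l,i)$, and $\varphi_e(i,i)$ is the identity.

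We claim that for a tile $(\{v,t\},\{e,e'\})$
\begin{equation}
\label{coherent}
\varphi_e(t,v)=\varphi_{e'}(t,v)\quad\Longleftrightarrow\quad\text{the tile is unmarked.}
\end{equation}
Let $X=X(\{v,t\},\{e,e'\})$. Any $c\in C_v$ agrees with its image $c'=\varphi_e(t,v)(c)$ on $R^0\setminus\{v,t\}$ and at $e$, that is, on $X^0\setminus\{e'\}$. If the tile is unmarked, then $c(e')=c'(e')$ by Proposition~\ref{code}(ii), so the two maps coincide. Suppose that the tile is marked and the two maps coincide. Then $c$ and $c'$ agree on $X^0$, and $c=c'$ by Proposition~\ref{code}(i). Thus $C_v\subseteq C_t$, contrary to \eqref{meet}. This proves the claim.

Now put $g(x,y)=\varphi_{xy}(x,y)$, so that $g(y,x)=g(x,y)^{-1}$. For a triangle $t=\{x,y,z\}$ the product $g(x,y)g(y,z)g(z,x)$ equals
\[
\varphi_{xy}(x,t)\,
\bigl[\varphi_{xy}(t,y)\varphi_{yz}(y,t)\bigr]\,
\bigl[\varphi_{yz}(t,z)\varphi_{zx}(z,t)\bigr]\,
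\varphi_{zx}(t,x).
\]
We apply \eqref{coherent} to the three corner tiles of $t$. If $t\ne t_0$, both brackets are the identity and the first and last factors are mutually inverse, so the product is the identity. If $(x,y,z)=(1,2,3)$, the only change is that the second bracket is not the identity, so neither is the product. Identifying each $C_v$, $v\in V$, with $\{1,\dots,q\}$, we obtain the required labelling.
\end{proof}

\begin{example}
Let $K$ be the boundary of a tetrahedron. In any labelling $g(x,y)=g(x,4)g(y,4)^{-1}$ for distinct $x,y\in t_0$, so the defect is trivial. Hence $G_K$ is a matroid port of dimension two, on $14$ players, which is not ideal. In contrast, every weighted matroid port is ideal (Farr\`as \& Padr\'o, 2012).
\end{example}

\section{A Sufficient Condition for Ideality}

We write $\one$ for the identity matrix. The aim of this section is the following result.

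\begin{theorem}
\label{sufficient}
Let $\F$ be a finite field, and suppose that $K$ has a labelling $g$ in $\GL_m(\F)$ with defect $D$ such that $D-\one$ is invertible. Then $G_K$ has an ideal linear scheme over every sufficiently large finite extension of $\F$.
\end{theorem}

We will construct a matrix $A$ made of $m\times m$ blocks, with block rows indexed by $R$ and block columns indexed by $E$. Its submatrix with block rows $I$ and block columns $J$ is denoted $A[I,J]$. We want a square submatrix $A[I,J]$ to be singular exactly when $(I,J)$ is an unmarked tile. The empty matrix has determinant $1$.

\subsection{The submatrices given by tiles}

For $\sigma\in P$ let $o(\sigma)$ be the least vertex of $\sigma$, and put $g(x,x)=\one$. We define invertible matrices $U_{i,e}$ for $i\in R$ and $e\in E$ by three rules.
\begin{enumerate}
\item If one of the sets $i,e$ contains the other, then $U_{i,e}=g(o(i),o(e))$.
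\item If $i\cap e=\emptyset$, then $U_{i,e}=\one$.
\item In the remaining case $i=t$ is a triangle and $e=vx$ with $x\in t$, $v\notin t$. We put $e'=t\setminus\{x\}$ and
$U_{t,e}=U_{t,e'}\,U_{v,e'}^{-1}\,U_{v,e}$.
\end{enumerate}
The three factors in the last rule are defined by the first two rules.

To each position we also assign an integer, its {\em index}:
\[
\ell(v,e)=\omega(e)-\omega(v)\quad (v\in V),\qquad
\ell(t,e)=\omega(t)-\omega(e)\quad (t\in T).
\]
We take an indeterminate $\zeta_\ell$ for each value $\ell$ of the index and set
\[
A_{v,e}=\zeta_{\ell(v,e)}\,U_{v,e},\qquad A_{t,e}=\zeta_{\ell(t,e)}^{-1}\,U_{t,e}.
\]
Thus the entries of $A$ are Laurent polynomials over $\F$.

\begin{lemma}
\label{tileminors}
Let $(I,J)=(\{v,t\},\{e,e'\})$ be a tile. If it is unmarked, then
\begin{equation}
\label{rankone}
A_{t,e}A_{v,e}^{-1}=A_{t,e'}A_{v,e'}^{-1}.
\end{equation}
If it is marked, then $\det A[I,J]\ne0$.
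\end{lemma}

\begin{proof}
Put $h_f=U_{t,f}U_{v,f}^{-1}$ for $f\in J$. By the definition of a tile, $\ell(t,e)=\ell(v,e')$ and $\ell(t,e')=\ell(v,e)$. Hence $A_{t,f}A_{v,f}^{-1}=\gamma h_f$ for both $f\in J$, with the same scalar $\gamma=(\zeta_{\ell(v,e)}\zeta_{\ell(v,e')})^{-1}$.

For an outer tile $h_e=h_{e'}$ by the third rule. For the corner tiles of a triangle with vertices $x<y<z$, the first rule gives
\[
\begin{array}{lll}
\text{at $x$:}\quad & h_{xy}=\one, & h_{xz}=\one;\\
\text{at $y$:} & h_{xy}=g(x,y),\quad & h_{yz}=g(x,y);\\
\text{at $z$:} & h_{xz}=g(x,z), & h_{yz}=g(x,y)g(y,z).
\end{array}
\]
So \eqref{rankone} holds for every unmarked tile. For the marked tile, $h_{e'}-h_e=\pm(D-\one)g(1,3)$ is invertible. Therefore
\[
A[I,J]=
\begin{pmatrix}\one&\one\\ \gamma h_e&\gamma h_{e'}\end{pmatrix}
\begin{pmatrix}A_{v,e}&0\\ 0&A_{v,e'}\end{pmatrix}
\]
has nonzero determinant.
\end{proof}

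\subsection{All other square submatrices are nonsingular}

The next lemma shows that the relations \eqref{rankone} force no further dependencies. It uses nothing about the matrices $U_{i,e}$ except that they are invertible.

\begin{lemma}
\label{keylemma}
If $|I|=|J|$ and $(I,J)$ is not a tile, then $\det A[I,J]\ne0$.
\end{lemma}

\begin{proof}
We use induction on $|I|$, the cases $|I|\le1$ being clear. By rows and columns we mean block rows and block columns of $A[I,J]$. There are two kinds of rows, vertex rows and triangle rows. The indices in any one row are distinct. The indices in two rows of the same kind differ by a nonzero constant. Rows of different kinds order the columns by index in opposite ways.

Let $\alpha$ be the largest index in $A[I,J]$ and $\beta<\alpha$ the smallest. Each of them occurs at most once in the vertex rows and at most once in the triangle rows.
\smallskip

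{\em Case (i): one of $\alpha,\beta$ occurs at a single position $(i,f)$.} Write $A_{i,f}=\varepsilon^{-1}U_{i,f}$, where $\varepsilon$ is an indeterminate or the inverse of one. This indeterminate occurs in no other block of $A[I,J]$. Multiply column $f$ by $\varepsilon$ and then put $\varepsilon=0$. The only nonzero block left in this column is $U_{i,f}$, so the determinant becomes
\[
\pm\det U_{i,f}\cdot\det A[I\setminus\{i\},J\setminus\{f\}].
\]
By the induction hypothesis we are done, unless $(I\setminus\{i\},J\setminus\{f\})$ is a tile.

Suppose that it is. The two rows of a tile carry the same two indices, say $\lambda<\mu$. Let $i'$ be the row of the tile of the same kind as $i$, and let $j$ be its other row. Assume that $\ell(i,f)=\alpha$. Then $f$ has the largest index in row $i$. Hence it has the largest index in row $i'$ and the smallest in row $j$. It follows that $\ell(j,f)<\lambda$ and that all indices in row $i'$ are at least $\lambda$. Since $\ell(i,f)>\ell(i',f)$, the indices in row $i$ exceed the corresponding ones in row $i'$. Therefore $\beta$ occurs only at $(j,f)$. If instead $\ell(i,f)=\beta$, the same argument, with the inequalities reversed and $\mu$ in place of $\lambda$, shows that $\alpha$ occurs only at $(j,f)$.

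In either event we may use the position $(j,f)$ instead of $(i,f)$. The remaining rows $i,i'$ are of the same kind, so they are not the rows of a tile, and the induction hypothesis applies.
\smallskip

{\em Case (ii): both $\alpha$ and $\beta$ occur twice.} Let $v^-$ and $v^+$ be the members of $I\cap V$ with the least and the greatest value of $\omega$. Define $t^-,t^+\in I\cap T$ and $e^-,e^+\in J$ in the same way. Then
\[
\alpha=\ell(v^-,e^+)=\ell(t^+,e^-),\qquad \beta=\ell(v^+,e^-)=\ell(t^-,e^+).
\]
Subtracting, we get $\omega(v^+)-\omega(v^-)=\omega(t^+)-\omega(t^-)$. If this number were zero, $I$ would consist of one vertex and one triangle, and the equation for $\alpha$ would say that $(I,J)$ is a tile. Hence $v^-\ne v^+$ and $t^-\ne t^+$.

The indeterminates $\zeta_\alpha,\zeta_\beta$ occur only in the columns $e^+$ and $e^-$. Multiply column $e^+$ by $\zeta_\alpha^{-1}$ and column $e^-$ by $\zeta_\beta^{-1}$. All entries are now polynomials in $\zeta_\alpha^{-1}$ and $\zeta_\beta^{-1}$, and we put both of these equal to zero. The only nonzero blocks left in the two columns are $U_{v^-,e^+}$ and $U_{v^+,e^-}$, which lie in different rows. The determinant becomes
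\[
\pm\det U_{v^-,e^+}\cdot\det U_{v^+,e^-}\cdot
\det A[I\setminus\{v^-,v^+\},J\setminus\{e^-,e^+\}].
\]
The last submatrix has at least two triangle rows, so it does not come from a tile. Its determinant is nonzero by the induction hypothesis.
\end{proof}

\subsection{The scheme}

\begin{proof}[Proof of Theorem~\ref{sufficient}]
We add to $A$ a block row for the dealer, $A_{0,e}=\theta_e\one$, where the $\theta_e$ are new indeterminates. The following matrices have nonzero determinants:
\begin{itemize}
\item[(a)] $A[I,J]$, whenever $X(I,J)$ is a $k$-coalition outside $\cF_K$;
\item[(b)] $A[I^0,J]$, whenever $I\subseteq R$, $J\subseteq E$ and $|J|=|I|+1$;
\item[(c)] $\theta_eA_{v,e}^{-1}-\theta_{e'}A_{v,e'}^{-1}$, for every unmarked tile $(\{v,t\},\{e,e'\})$.
\end{itemize}
Indeed, (a) follows from Lemmas~\ref{tileminors} and~\ref{keylemma}. In (b) we can choose $e\in J$ so that $(I,J\setminus\{e\})$ is not a tile, because three players of a tile determine the fourth. Putting $\theta_e=1$ and all other $\theta_f=0$ turns the determinant into $\pm\det A[I,J\setminus\{e\}]\ne0$. In (c) we put $\theta_e=1$ and $\theta_{e'}=0$.

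The product of all these determinants is a nonzero Laurent polynomial. In any sufficiently large finite extension $\F'$ of $\F$ we can give the indeterminates nonzero values at which it does not vanish. We fix such values. The matrices (a)--(c) are then invertible, and \eqref{rankone} continues to hold.

Let $\xi_i$, $i\in R^0$, be independent and uniformly distributed row vectors in $(\F')^m$, and let
\[
\xi_e=\sum_{i\in R^0}\xi_iA_{i,e}\qquad (e\in E).
\]
The shares of a coalition $X=X(I,J)$ carry the same information as the vectors $\xi_i$, $i\in R\setminus I$, together with
\[
\eta_e=\sum_{i\in I^0}\xi_iA_{i,e}\qquad (e\in J).
\]

If $|X|=k+1$, then $X$ recovers $\xi_0$ by (b). If $X\in\cF_K$ comes from the tile $(\{v,t\},\{e,e'\})$, then \eqref{rankone} gives
\[
\eta_eA_{v,e}^{-1}-\eta_{e'}A_{v,e'}^{-1}
=\xi_0\bigl(\theta_eA_{v,e}^{-1}-\theta_{e'}A_{v,e'}^{-1}\bigr),
\]
and $X$ recovers $\xi_0$ by (c). Every winning coalition contains a coalition of one of these two types.

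If $X$ is a losing $k$-coalition, then by (a) the vector $(\eta_e)_{e\in J}$ is uniformly distributed for all fixed values of $\xi_0$ and of $\xi_i$, $i\in R\setminus I$. So the shares of $X$ are independent of $\xi_0$. Every losing coalition lies in a losing $k$-coalition. We have thus obtained a scheme for $G_K$, and it is ideal and linear.
\end{proof}

\section{The Main Theorem}

Let $\Gamma$ be a finitely presented group and $u$ a word in its generators. We say that $u$ {\em survives} in a group $H$ if some homomorphism $\Gamma\to H$ sends $u$ to an element other than the identity. We need the following result, in the form given by Bridson and Wilton (2015, Theorem~2.1).

\begin{theorem}[Slobodskoi, 1981]
\label{Slob}
There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word survives in some finite group.
\end{theorem}

\begin{proposition}
\label{groups}
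From a finite presentation of $\Gamma$ and a word $u$ one can compute a marked complex $K$ such that:
\begin{itemize}
\item[(i)] if $K$ has a labelling in a group $H$ with nontrivial defect, then $u$ survives in $H$;
\item[(ii)] if $u$ survives in a group of order $m$, and $\F$ is a finite field with more than $m$ elements, then $K$ has a labelling in $\GL_m(\F)$ with $D-\one$ invertible.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Gamma'$ be obtained from $\Gamma$ by adding a generator $s$ and no new relations, and put $u'=usu^{-1}s^{-1}$. Let $Y$ be the presentation complex of $\Gamma'$. It has one vertex, a loop for each generator and a disc for each relator. Attach to $Y$ one more disc along $u'$. By repeated barycentric subdivision, turn the resulting space into a simplicial complex $K$ having a triangle in the interior of the new disc. We number the vertices so that this triangle is $t_0$. All these steps are effective.

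Let $K^\circ$ be $K$ with the interior of $t_0$ removed. It deformation retracts onto $Y$, so $\pi_1(K^\circ)\cong\Gamma'$. Under this isomorphism the boundary loop of $t_0$ is conjugate to $u'$ or to its inverse. We now use the standard description of the fundamental group by edge paths. Multiplying labels along closed paths based at the vertex $1$ turns a labelling of $K$ in $H$ into a homomorphism $\rho\colon\Gamma'\to H$. Every homomorphism arises in this way, from a labelling that is trivial on a spanning tree. The defect of the labelling is conjugate to $\rho(u')^{\pm1}$.

If the defect is nontrivial, then $\rho(u')\ne1$, and hence $\rho(u)\ne1$. This proves~(i).

For (ii), let $\Gamma$ act on $\F^m$ by permutation matrices, through the regular representation of a group of order $m$, so that the image of $u$ is nontrivial. Then $\rho(u)$ fixes no basis vector. Let $\rho(s)$ be a diagonal matrix with $m$ distinct nonzero diagonal entries. The diagonal matrix $\rho(usu^{-1})$ differs from $\rho(s)$ in every diagonal position. So $1$ is not an eigenvalue of $\rho(u')$, and therefore it is not an eigenvalue of the defect.
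\end{proof}

We can now put the pieces together.

\begin{theorem}
\label{main}
There is an algorithm which, given a finite presentation of a group $\Gamma$ and a word $u$, produces a window game $G$ with distinct weights and a window of the form $[\tau,\tau+1]$. The game $G$ has dimension two and is the port of a sparse paving matroid, and the following statements are equivalent:
\begin{itemize}
\item[(i)] $u$ survives in some finite group;
\item[(ii)] for every prime $p$, the game $G$ has an ideal linear scheme over some finite field of characteristic $p$;
\item[(iii)] $G$ is ideal.
\end{itemize}
Moreover, if $G$ has an ideal scheme with $q$ secrets, then $u$ survives in $S_q$.
\end{theorem}

\begin{proof}
Take $G=G_K$, where $K$ is given by Proposition~\ref{groups}. By Propositions~\ref{code} and~\ref{window} it has the stated form. Statement (i) implies (ii) by Proposition~\ref{groups}(ii) and Theorem~\ref{sufficient}, and (ii) obviously implies (iii). The last assertion follows from Theorem~\ref{necessary} and Proposition~\ref{groups}(i), and it shows that (iii) implies (i).
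\end{proof}

\begin{corollary}
\label{undecidable}
No algorithm decides, given two weighted games with integer weights and quotas on the same set of players, whether their intersection is ideal. Nor does any algorithm decide whether it has an ideal linear scheme. For each fixed $\epsilon>0$, both statements remain true if in each of the two games the largest weight is less than $1+\epsilon$ times the smallest.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{Slob} and~\ref{main}, taking $M$ large enough in Proposition~\ref{dimtwo}.
\end{proof}

\begin{corollary}
\label{lowerbound}
Let $f$ be a computable function from the positive integers to the positive integers. For infinitely many $n$ there is a game of dimension two on $n$ players which has an ideal linear scheme, but all of whose ideal schemes, linear or not, have more than $f(n)$ secrets.
\end{corollary}

\begin{proof}
Suppose not. There are finitely many games on $n$ players. So, after increasing finitely many values of $f$, we may assume that every game of dimension two on $n$ players which has an ideal linear scheme also has an ideal scheme with at most $f(n)$ secrets. Given a word $u$ in the group of Theorem~\ref{Slob}, compute the game of Theorem~\ref{main} and its number of players $n$. Then $u$ survives in some finite group if and only if it survives in $S_{f(n)}$. The latter can be tested by trying all possible images of the generators. This contradicts Theorem~\ref{Slob}.
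\end{proof}

Theorem~\ref{main} is sharp in two respects. One weighted game is not enough, because ideality of weighted games is decidable. A window of one value is not enough for distinct weights, by Proposition~\ref{onevalue}. On the other hand, in our construction $k$ grows with the input, and we do not know whether ideality of window games is decidable for each fixed $k$. Also, our results concern exact ideality. They do not settle whether one can recognise the games of dimension two that have schemes with information rate arbitrarily close to one.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Beimel, A., Tassa, T., \& Weinreb, E. (2008). Characterizing ideal weighted threshold secret sharing. {\em SIAM Journal on Discrete Mathematics, 22}, 360--397.
\item Brickell, E. F., \& Davenport, D. M. (1991). On the classification of ideal secret sharing schemes. {\em Journal of Cryptology, 4}, 123--134.
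\item Bridson, M. R., \& Wilton, H. (2015). The triviality problem for profinite completions. {\em Inventiones Mathematicae, 202}, 839--874.
\item Farr\`as, O., \& Padr\'o, C. (2012). Ideal hierarchical secret sharing schemes. {\em IEEE Transactions on Information Theory, 58}, 3273--3286.
\item Fomin, S., \& Pylyavskyy, P. (2023). {\em Incidences and tilings.} arXiv:2305.07728.
\item Hameed, A., \& Slinko, A. (2015). A characterisation of ideal weighted secret sharing schemes. {\em Journal of Mathematical Cryptology, 9}. Preprint on arXiv, 2013.
\item K\"uhne, L., \& Yashfe, G. (2019). {\em Representability of matroids by $c$-arrangements is undecidable.} arXiv:1912.06123.
\item K\"uhne, L., \& Yashfe, G. (2022). {\em On entropic and almost multilinear representability of matroids.} arXiv:2206.03465.
\item Lehman, A. (1964). A solution of the Shannon switching game. {\em Journal of the Society for Industrial and Applied Mathematics, 12}, 687--725.
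\item Mo, S. (2023). Ideal hierarchical secret sharing and lattice path matroids. {\em Designs, Codes and Cryptography, 91}, 1335--1349.
\item Oxley, J. (2011). {\em Matroid theory} (2nd ed.). Oxford University Press.
\item Padr\'o, C. (2024). {\em Efficient representation of lattice path matroids.} arXiv:2310.10489.
\item Roth, R. M., \& Lempel, A. (1989). A construction of non-Reed--Solomon type MDS codes. {\em IEEE Transactions on Information Theory, 35}, 655--657.
\item Shamir, A. (1979). How to share a secret. {\em Communications of the ACM, 22}, 612--613.
\item Simonis, J., \& Ashikhmin, A. (1998). Almost affine codes. {\em Designs, Codes and Cryptography, 14}, 179--197.
\item Slobodskoi, A. M. (1981). Undecidability of the universal theory of finite groups. {\em Algebra i Logika, 20}, 207--230.
\item Taylor, A. D., \& Zwicker, W. S. (1999). {\em Simple games.} Princeton University Press.
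\item Yashfe, G. (2025). {\em On the recognition problem for limits of entropy functions.} arXiv:2509.06302.
\end{list}

\section{Appendix}

\subsection{Unions of two weighted games}

Let $G'_K$ be the game on $P$ in which $X$ wins if $|X|>k$, or if $|X|=k$ and $X\notin\cF_K$. Take $w$ and $\tau$ from Proposition~\ref{window} and an integer $M>w(P)+\tau+2$. Then $G'_K$ is the union of
\[
[kM+\tau+2;\,M+w]\qquad\text{and}\qquad[kM-\tau+1;\,M-w].
\]
Indeed, coalitions of more than $k$ players win in the first game, and coalitions of fewer than $k$ players lose in both. A $k$-coalition wins in at least one of them exactly when $w(X)\ge\tau+2$ or $w(X)\le\tau-1$.

\begin{proposition}
Theorems~\ref{necessary} and~\ref{sufficient} hold for $G'_K$ in place of $G_K$. Consequently, Corollaries~\ref{undecidable} and~\ref{lowerbound} hold for unions of two weighted games.
\end{proposition}

\begin{proof}
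The game $G'_K$ is the port of the sparse paving matroid of rank $k$ on $P^0$ defined by the family $\cF_K$. Every player lies in a $k$-coalition outside $\cF_K$, and such a coalition is minimal winning. So there are no dummies and the matroid is connected. By Theorems~\ref{BD} and~\ref{Lehman}, statements (i) and (ii) of Proposition~\ref{code} hold for the code of any ideal scheme for $G'_K$, with $X$ in place of $X^0$. The proof of Theorem~\ref{necessary} now applies with $R$ and $X$ in place of $R^0$ and $X^0$.

For Theorem~\ref{sufficient} we give the dealer a block column, $A_{i,0}=\theta_i\one$ for $i\in R$, instead of a block row. If $|I|=|J|+1$, there is an $i\in I$ such that $(I\setminus\{i\},J)$ is not a tile. Putting $\theta_i=1$ and all other $\theta_j=0$, we see from Lemma~\ref{keylemma} that $\det A[I,J^0]\ne0$. Give the indeterminates nonzero values in $\F'$ so that these matrices and the matrices in (a) are invertible. Let $\xi_i$, $i\in R$, be independent and uniform in $(\F')^m$, and put $\xi_f=\sum_{i\in R}\xi_iA_{i,f}$ for $f\in E^0$.

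By (a), a $k$-coalition outside $\cF_K$ recovers all the $\xi_i$ and hence the secret. Every winning coalition contains such a $k$-coalition. If $X(I,J)$ has $k-1$ players, then $A[I,J^0]$ is invertible, so its shares and the secret are jointly uniform. Thus coalitions of fewer than $k$ players learn nothing. Finally, if $X\in\cF_K$ comes from the tile $(\{v,t\},\{e,e'\})$, then by \eqref{rankone} the share of $e'$ is a function of the other $k-1$ shares of $X$. So $X$ learns nothing either, and we have an ideal linear scheme for $G'_K$.

The two corollaries now follow from Proposition~\ref{groups} and Theorem~\ref{Slob} exactly as in Section~7.
\end{proof}

\end{document}
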